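# Limits of ergodicity for asynchronous stochastic gradient descent and its modified equations

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Lu and Ying modeled asynchronous stochastic gradient descent (ASGD) with independent geometric staleness by a stochastic modified equation (SME), and left open its ergodicity for nonlinear gradients. We study this question for smooth one-dimensional losses with $L$-Lipschitz gradient, quadratic growth constant $m$ and additive sampling noise. On this class the SME of momentum SGD always has a stationary distribution. Let $h=\eta/(1-\mu)$, where $\eta$ is the step size and $\mu$ the staleness parameter.

With its noise coefficient frozen, the SME of ASGD has a unique stationary distribution if $m\gtrsim h^2L^3$ and is recurrent if $m\gtrsim h^4L^5$. For small $hL$ we construct losses showing that both thresholds are sharp up to absolute constants. When the noise caused by staleness is kept, no step size is small enough. We give one explicit nonconvex loss in the class on which, for every $\eta>0$ and $\mu\in(0,1)$, the full SME has no stationary distribution and the algorithm itself spends a vanishing fraction of its time in every bounded set.

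## 1 Introduction

Training a model usually means minimizing an average of losses,

$$\min_{x\in\mathbb R^d} f(x),\qquad f=\frac1n\sum_{i=1}^n f_i .$$

Stochastic gradient descent (SGD) follows the gradient of one random $f_i$ per step. Its asynchronous version, ASGD, lets several processors do this at once, so each update may use a gradient evaluated at an older iterate. With a constant step size and persistent noise, neither method converges to a point. The long-run behavior is then described by a stationary distribution, if there is one.

An, Lu and Ying [1] derived stochastic modified equations for ASGD. For quadratic losses and a constant noise coefficient, they obtained the same Gibbs distribution as for momentum SGD. For general losses they obtained a different system, in which the noise acts on the position and its covariance solves an additional equation. They proposed the ergodicity of this system as a direction for future work.

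The momentum equation has its Gibbs distribution on every smooth confining loss. We ask how far the same can be said for asynchrony, even if only the existence of a stationary distribution is required.

### 1.1 Related Work

Modified equations for SGD were introduced by Li, Tai and E [9], and the link between asynchrony and momentum is due to Mitliagkas et al. [13]. The closest work after [1] is by Zhu and Ying [17]. They freeze the noise coefficient and prove exponential convergence to equilibrium, in any dimension, for small perturbations of a quadratic loss. Giladi et al. [5] study the linear stability of minima under delay. Nonconvex guarantees for ASGD, such as [12], control the gradient and do not say which local minima are visited. For sequential SGD, stationary distributions are studied in [2, 16] under conditions that exclude critical points far from the origin.

Several ideas below have earlier sources.

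- Nonequilibrium fluctuations can drive a particle up an asymmetric potential. This is the ratchet effect [10, 14].
- The integral $\int f'(f'')^2$ that drives our examples also appears, with the opposite sign, in activation energies for colored noise [4].
- Our comparison lemma uses perturbed test functions [8], starting from a virtual iterate as in [11, 12].
- Lyapunov functions were used to rule out stationary distributions by Wonham [15] and Hairer [7].
- Multiplicative noise is a known cause of long excursions in SGD [6].

To our knowledge, neither the thresholds nor the failures of ergodicity proved here were known.

### 1.2 Our Contributions

Section 2 recalls the equations and fixes the class of losses: smooth, one-dimensional, with $|f''|\le L$, quadratic growth constant $m>0$ and additive sampling noise.

Section 3 treats the frozen equation used in [17]. We assume neither convexity nor dissipativity, and allow infinitely many local minima. With $h=\eta/(1-\mu)$ and $hL$ below an absolute constant, the results are as follows.

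| Property | Holds for every loss with | Fails for some loss with |
|---|---|---|
| A stationary distribution exists | $m\ge Ch^2L^3$ | $m=c_1h^2L^3$ |
| The position is recurrent | $m\ge Ch^4L^5$ | $m=c_2h^4L^5$ |

In the second counterexample the loss tends to infinity almost surely.

Section 4 treats the full system of [1] and the discrete algorithm. A single elementary loss in our class makes both non-ergodic for all $\eta>0$ and $\mu\in(0,1)$. Thus Lipschitz gradients and confinement, the hypotheses on the loss in [1], do not imply ergodicity even when the confinement is quadratic. On the same loss the frozen equation is ergodic for small $h$, so freezing the noise coefficient can change the long-run behavior completely.

## 2 The Algorithm and Its Modified Equations

**Assumption 1.** The dimension is one, and there are two components $f_{1,2}(x)=f(x)\pm\sigma x$ with $\sigma>0$. The function $f$ is smooth, and

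$$|f''|\le L,\qquad m:=\liminf_{|x|\to\infty}\frac{2f(x)}{x^2}>0 .$$

Necessarily $m\le L$. Under this assumption the ASGD iteration of [1] reads

$$x_{k+1}=x_k-\eta\big(f'(x_{k-\tau_k})+\sigma\zeta_k\big).\tag{2.1}$$

The $\zeta_k$ are uniform signs, $\mathbb P(\tau_k=l)=(1-\mu)\mu^l$ for $l\ge0$, and all these variables are independent. The history $(x_l)_{l\le0}$ is given.

Put $h=\eta/(1-\mu)$ and let one iteration last time $\eta$. As checked in Appendix A, the system of [1] for nonlinear gradients becomes

$$
\begin{aligned}
dX&=-G\,dt+\sqrt{\eta\Sigma}\,dB,\\
h\,dG&=D\,dt,\qquad\qquad D:=f'(X)-G,\\
h\,d\Sigma&=\big(\sigma^2-\Sigma+D^2/\mu\big)\,dt .
\end{aligned}\tag{2.2}
$$

Here $G$ is the expected stale gradient, and the term $D^2/\mu$ is the noise caused by staleness. We call (2.2) the **full SME**. Its state space is $\mathbb R^2\times(0,\infty)$, where its coefficients are locally Lipschitz. Solutions are global, because $\Sigma_t\ge\min(\Sigma_0,\sigma^2)$ and the drift of $1+X^2+G^2+\Sigma$ is at most a constant times this quantity.

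Replacing $\Sigma$ by $\sigma^2$ gives the **frozen SME**

$$dX=-G\,dt+\sigma\sqrt\eta\,dB,\qquad h\,dG=D\,dt .\tag{2.3}$$

We call an equation *ergodic* if it has exactly one invariant probability measure.

For comparison, the noise coefficient in the momentum SME of [1] is exactly constant under Assumption 1. With parameters matched as in [1, Proposition 1], that equation has the integrable invariant density

$$\exp\Big(-\frac{2f(x)+p^2}{\eta\sigma^2}\Big)$$

for every $\eta$ and $\mu$.

Throughout, $\mathcal LZ$ denotes the drift of an Itô process $Z$, that is, the coefficient of $dt$ in $dZ$.

## 3 Sharp thresholds for the frozen equation

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for (2.3) under Assumption 1.*

*(a) If $m\ge Ch^2L^3$, the equation is ergodic.*

*(b) If $m\ge Ch^4L^5$, then from every initial state, almost surely, $\liminf_{t\to\infty}X_t=-\infty$ and $\limsup_{t\to\infty}X_t=+\infty$.*

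**Theorem 2.** *There are absolute constants $c_1,c_2,h_0>0$ such that the following hold whenever $0<hL\le h_0$ and $\sigma>0$.*

*(a) Some $f$ satisfies Assumption 1 with $m=c_1h^2L^3$, and (2.3) has no invariant probability measure.*

*(b) Some $f$ satisfies Assumption 1 with $m=c_2h^4L^5$, and the solution of (2.3) satisfies $|X_t|\to\infty$ almost surely from every initial state.*

If $hL>h_0$, Theorem 2 can be applied with the smaller curvature bound $h_0/h$. Counterexamples with quadratic growth therefore exist for all $\eta$ and $\mu$.

The proofs compare (2.3) with a one-dimensional Langevin diffusion in an effective potential. For the losses in Theorem 2, this potential is approximately

$$f-\frac h2(f')^2-h^2\int_0^x f'(f'')^2 .$$

The last term accumulates over a sequence of asymmetric wells, which explains the exponents. When $L=1$, wells of width $\nu x$ lower the effective potential by about $h^2\nu x^2$. Losing the stationary distribution requires only that the well bottoms descend, so $\nu$ can be a constant. Escaping to infinity requires that the barrier tops descend too. The barriers have height about $\nu^2x^2$, which forces $\nu\lesssim h^2$.

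With $\varepsilon=\eta\sigma^2/2$, measure $X$, $G$, $f$ and $t$ in units of $\sqrt{\varepsilon/L}$, $\sqrt{\varepsilon L}$, $\varepsilon$ and $1/L$. This replaces $h$ by $hL$ and $m$ by $m/L$. For the rest of the section we may thus assume

$$dX=-G\,dt+\sqrt2\,dB,\qquad h\,dG=D\,dt,\qquad |f''|\le1 .\tag{3.1}$$

### 3.1 A comparison lemma

The error of a one-dimensional approximation depends on the recent past and is unbounded. It cannot be discarded on the grounds that large errors are rare, because barrier crossings are rare too. The following lemma absorbs the error into a shift of the position.

**Lemma 3.** *For each $K\ge1$ there are $C_K\ge1$ and $h_K>0$ with the following property. Let $h\le h_K$ and $\lambda\in\{h,h^2\}$. Let $\rho,b$ be smooth functions on $\mathbb R$ with*

$$\rho\ge h^{-3},\quad |\rho'|\le\tfrac14,\quad |\rho\rho''|\le K,\quad |b|\le K\rho,\quad |b'|\le K .\tag{3.2}$$

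*Let $W$ and $Q\ge0$ be Itô processes, put $R=\sqrt{\rho(W)^2+8\lambda Q}$, and suppose that*

$$
\begin{gathered}
dW=(-b(W)+E_1)\,dt+\sqrt2\,(1+E_2)\,dB,\\
|E_1|+R|E_2|\le K\lambda\big(\sqrt Q+Q/R+hR\big),
\end{gathered}\tag{3.3}
$$

$$
\begin{gathered}
dQ=\mathcal LQ\,dt+2\sqrt2\,N\,dB,\qquad |N|\le\sqrt Q,\\
\mathcal LQ\le-Q/h+K\big(Q+R\sqrt Q+1\big).
\end{gathered}\tag{3.4}
$$

*Define $\Theta=R-\rho(W)$ and $\xi^\pm=W\pm\Theta$. If $A'=e^U$, where $U\in C^1$ and $|U'|\le2K\rho$, then*

$$
\begin{aligned}
\mathcal LA(\xi^+)&\le\big[e^U(U'-b+C_K\lambda h\rho)\big](\xi^+),\\
\mathcal LA(\xi^-)&\ge\big[e^U(U'-b-C_K\lambda h\rho)\big](\xi^-).
\end{aligned}\tag{3.5}
$$

*Moreover, every $y$ with $|W-y|\le2h\sqrt Q$ satisfies*

$$\xi^--\rho(\xi^-)\le y\le\xi^++\rho(\xi^+).\tag{3.6}$$

*Proof.* Constants depend only on $K$. Write $\mathcal E=\lambda(\sqrt Q+Q/R+hR)$. The definitions give

$$1\le\mathcal E\le3R,\qquad 0\le\Theta\le\frac{8\lambda Q}R\le8\mathcal E,\qquad \rho(\xi^\pm)\le R\le\rho(\xi^\pm)+\tfrac54\Theta .\tag{3.7}$$

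In particular, $W$ has drift $O(R)$ and diffusion coefficient $O(1)$.

As a function of $(W,Q)$, the shift $\Theta$ has derivatives

$$\Theta_W=-\rho'(W)\,\Theta/R,\qquad \Theta_Q=4\lambda/R .$$

The quantities $\Theta_{WW}$, $N\Theta_{WQ}$ and $N^2\Theta_{QQ}$ are all $O(1)$. By Itô's formula and (3.4),

$$\mathcal L\Theta\le-\frac{4\lambda Q}{hR}+C\mathcal E,$$

and the diffusion coefficient of $\Theta$ is $O(\mathcal E/R)$.

Write $d\xi^\pm=\beta\,dt+\sqrt2\,v\,dB$. Then $v=1+O(\mathcal E/R)$, so $U'(\xi^\pm)(v^2-1)=O(\mathcal E)$. Also $b(W)=b(\xi^\pm)+O(\mathcal E)$. With $U'$ and $b$ evaluated at $\xi^\pm$, we obtain

$$\pm\big(\beta+U'v^2-U'+b\big)\le-\frac{4\lambda Q}{hR}+C\mathcal E .$$

Now use

$$C\sqrt Q\le \frac Q{hR}+C^2hR,\qquad R\le\rho(\xi^\pm)+\frac{10\lambda Q}R .$$

For small $h$, the negative term absorbs all the terms containing $Q/R$, and what remains is at most $C_K\lambda h\rho(\xi^\pm)$. Since $\mathcal LA(\xi^\pm)=e^U(\beta+U'v^2)$, this proves (3.5).

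Finally, $\lambda\ge h^2$ and (3.7) give $2h\sqrt Q\le R/\sqrt2\le\Theta+\rho(\xi^\pm)$, which implies (3.6). ∎

### 3.2 Sufficient conditions

*Proof of Theorem 1.* Since $m\le1$, either hypothesis forces $h$ to be small once $C$ is large. Add a constant to $f$ so that $f\ge16h^{-6}$. Define

$$\psi(x)=x-hf'(x),\qquad F(w)=\max_x\Big(f(x)-\frac{(x-w)^2}{2h}\Big).$$

The map $\psi$ is an increasing diffeomorphism, and the maximum is attained at $\psi^{-1}(w)$. Thus $F\ge f$, and $b:=F'=f'\circ\psi^{-1}$ satisfies $|b'|\le2$. As $F\ge0$ and $F''\le2$, we have $(F')^2\le4F$. Hence $\rho=\sqrt F/4$ satisfies (3.2), with $|b|\le8\rho$.

Take $W=X-hG=\psi(X)+hD$. Then

$$dW=-f'(X)\,dt+\sqrt2\,dB,\qquad |f'(X)-b(W)|\le2h|D| .$$

Quadratic growth makes $f'$ surjective. Choose $x_*$ with $f'(x_*)=G_0$, and set $X_t=x_*$ for $t<0$. For the probability measure $\vartheta(du)=h^{-1}e^{-u/h}du$ on $(0,\infty)$, we then have $G_t=\int f'(X_{t-u})\,\vartheta(du)$. Put

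$$N_t=\int(X_t-X_{t-u})\,\vartheta(du),\qquad Q_t=\int(X_t-X_{t-u})^2\,\vartheta(du).$$

The Cauchy–Schwarz inequality gives $|N|,|D|\le\sqrt Q$. Expanding the square and applying Itô's formula gives

$$dQ=(-Q/h-2NG+2)\,dt+2\sqrt2\,N\,dB .$$

Since $|G|\le8R+2\sqrt Q$, Lemma 3 applies with $\lambda=h$ and $K=16$, and (3.6) holds for $y=\psi(X)$. Let $C_1=C_K$ and

$$I(w)=\int_0^w\rho,\qquad U_0=F-2C_1h^2I .$$

For any $A$ with $A'=e^{U_0}$, inequality (3.5) gives

$$\mathcal LA(\xi^+)\le-e^{U_0(\xi^+)} .\tag{3.8}$$

Replacing $(X,G,f)$ by $(-X,-G,f(-\cdot))$ turns $\xi^+$ into $-\xi^-$. So each conclusion about $\xi^+$ below also holds for $-\xi^-$.

*(a)* For $w\ge0$ we have $I(w)\le\rho(0)w+w^2/8$. If $m\ge C_1h^2$, it follows that $U_0(w)\to\infty$ as $w\to+\infty$.

Choose $U\in C^1$ with $|U'|\le2K\rho$, such that $U=U_0$ on $[0,\infty)$ and $U'=1$ on $(-\infty,-1]$. Let $A(w)=\int_{-\infty}^we^U\ge0$. Since $b$ and $\rho$ grow at most linearly, (3.5) gives

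$$\mathcal LA(\xi^+)\le C_{f,h}-e^{U_0(\xi^+)}\mathbf 1_{\{\xi^+\ge0\}} .$$

By localization,

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big[e^{U_0(\xi_t^+)}\mathbf 1_{\{\xi_t^+\ge0\}}\big]\,dt\le C_{f,h}.$$

Together with the reflected estimate, this makes the time-averaged laws of $\max(\xi^+,-\xi^-)=|W|+\Theta$ tight. A bound on $|W|+\Theta$ bounds $Q$, and hence $D$, $X$ and $G$. The process $(X,G)$ is Feller, so the Krylov–Bogoliubov theorem gives an invariant probability measure.

For uniqueness we use a standard criterion (see [3, Chapter 6]). A smooth diffusion has at most one invariant probability measure if the parabolic Hörmander condition holds at a point whose neighborhoods can all be reached from every state. Take $x$ with $f''(x)\ne0$. The bracket of $\partial_x$ with the drift is $h^{-1}f''(x)\partial_g$, so the condition holds at $(x,f'(x))$. By the support theorem, each neighborhood of this point can be reached by steering $X$ to $x$ and holding it there.

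*(b)* We claim that $\int_0^\infty e^{U_0}=\infty$ when $m\ge C_1^2h^4$. Suppose the integral is finite. Since $|U_0'(w)|=O(w)$, we must have $U_0(w)\le w\le F(w)/2$ for all large $w$. This means

$$16\rho^2=F\le4C_1h^2I,$$

so $(\sqrt I)'\le\sqrt{C_1}\,h/4$. Consequently

$$f(w)\le F(w)\le\big(C_1^2h^4/4+o(1)\big)w^2,$$

which contradicts the bound on $m$.

Fix $a<\xi_0^+$ and let $A(w)=\int_a^we^{U_0}$. Until $\xi^+$ hits $a$, the process

$$A(\xi_t^+)+\int_0^te^{U_0(\xi_u^+)}\,du$$

is a nonnegative local supermartingale by (3.8), so it is almost surely bounded. If $\xi^+$ never hit $a$, it would remain in a bounded interval, because $A(\infty)=\infty$. The time integral would then diverge, which is impossible.

Thus $\inf_t\xi_t^+=-\infty$, and (3.6) gives $\inf_tX_t=-\infty$. By reflection, $\sup_tX_t=+\infty$. Continuity of the paths completes the proof. ∎

### 3.3 Matching examples

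*Proof of Theorem 2.* Implied constants are absolute unless stated otherwise.

**Step 1: the loss.** Let

$$\phi(s)=c_0\Big(\sin s+\tfrac12\sin2s+\tfrac{3\sqrt3}4\Big),\qquad J=\frac1{2\pi}\int_0^{2\pi}\phi'(\phi'')^2\,ds=\tfrac34c_0^3 .$$

The minimum of $\phi$ is zero. For $0<\nu\le1/4$, define

$$\rho(x)=\sqrt{h^{-6}+\nu^2x^2},\qquad s(x)=\frac{\log\rho(x)}\nu,\qquad m=\frac{Jh^2\nu}4,$$

$$f(x)=\rho(x)^2\phi(s(x))+\frac m2x^2 .$$

For $1\le k\le4$ we have $|\rho^{(k)}|\le C\nu^k\rho^{1-k}$ and $|s^{(k)}|\le C\rho^{-k}$. We can therefore fix an absolute $c_0>0$ such that $\phi\le1$ and

$$|f^{(k)}|\le\rho^{2-k},\qquad 1\le k\le4 .\tag{3.9}$$

The function $f$ is even and has growth constant exactly $m$.

**Step 2: a more accurate coordinate.** Put

$$\psi(x)=x-hf'(x)-h^2\int_0^x(f'')^2,\qquad b=f'\circ\psi^{-1}.$$

The map $\psi$ is odd and $\psi'=1+O(h)$. Hence $\rho\circ\psi\asymp\rho$, $|b|\le2\rho$ and $b'(\psi(x))=f''(x)+O(h)$. In particular, (3.2) holds.

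Fix a smooth, odd, compactly supported function $\omega$ with $\omega(z)=z$ on $[-1,1]$. With $D=f'(x)-g$, define

$$z=\frac{hD}{\rho(x)},\qquad W(x,g)=\psi(x)+hD+h\rho(x)f''(x)\,\omega(z),\qquad Q=D^2 .$$

Let $\bar z=\min(|z|,1)$. Each of $\omega(z)$, $z\omega'(z)$ and $\omega'(z)-1$ is $O(\bar z)$. Differentiating and using (3.9),

$$
\begin{aligned}
W_x&=1+h^2(f'')^2(\omega'-1)+h(\rho f'')'\omega-h\rho'f''z\omega'=1+O(h\bar z),\\
W_g&=-h-h^2f''\omega',\qquad W_{xx}=O(1).
\end{aligned}
$$

Since $|g|\le\rho+|D|$, the drift of $W(X,G)$ is

$$-gW_x+\frac DhW_g+W_{xx}=-f'-hf''D+O\big(h\bar z(\rho+|D|)+1\big).$$

Next, $W-\psi(x)=hD+O(h^2|D|)$. Also, (3.9) gives $|f''(y)-f''(x)|\le C\min(1,|y-x|/\rho(x))$. Integrating $b'$ from $\psi(x)$ to $W$ yields

$$b(W)=f'+hf''D+O\big(h^2|D|+h\bar z|D|\big).$$

Take $\lambda=h^2$. Then $R\asymp\rho(x)+h|D|$, so $\bar z\le Ch|D|/R$. Using $1\le h^3R$, the estimates above give

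$$|E_1|+R|E_2|\le Ch^2\big(|D|+D^2/R+hR\big),$$

which is (3.3). Condition (3.4) follows from

$$dQ=\big(-2Q/h-2Df''G+2Df'''+2(f'')^2\big)\,dt+2\sqrt2\,Df''\,dB .$$

So Lemma 3 applies with an absolute $K\ge4$, and (3.6) holds for $y=\psi(X)$. Let $C_2=C_K$ and

$$U_0(w)=\int_0^w\big(b+2C_2h^3\rho\big).$$

For small $h$ we have $|U_0'|\le3\rho$. If $A'=e^U$ and $|U'|\le8\rho$, then (3.5) gives

$$\mathcal LA(\xi^-)\ge\big[e^U(U'-U_0'+1)\big](\xi^-).\tag{3.10}$$

**Step 3: the effective potential descends.** For all sufficiently large $x$, depending on $h$ and $\nu$,

$$f'=\rho\big(\phi'(s)+O(\nu+h^2)\big),\qquad f''=\phi''(s)+O(\nu+h^2).$$

Moreover $\rho s'\to1$, and $\rho$ changes by a factor $1+O(\nu)$ over each period of $\phi$. The last incomplete period carries a fraction $O(\nu)$ of $\int_0^x\rho\sim\nu x^2/2$. Summing over periods therefore gives

$$\int_0^xf'(f'')^2=\big(J+O(\nu+h^2)\big)\frac{\nu x^2}2 .$$

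The substitution $w=\psi(x)$ gives, again for large $x$,

$$U_0(\psi(x))=f(x)-f(0)-\frac h2f'(x)^2-h^2\int_0^xf'(f'')^2+O(h^3\nu x^2).$$

There are absolute $\nu_0,h_0>0$ such that, for $\nu\le\nu_0$ and $h\le h_0$, the last two terms sum to at most $-\frac38Jh^2\nu x^2=-\frac32mx^2$. Hence

$$U_0(\psi(x))\le\rho(x)^2\phi(s(x))-mx^2\qquad\text{for all large }x.\tag{3.11}$$

**Step 4: proof of (a).** Take $\nu=\nu_0$, so that $m=c_1h^2$. By (3.11), the zeros of $\phi$ give points $w_n\to\infty$ with $U_0(w_n)\le-mw_n^2/4$.

Fix a continuous function $u$ with $0<u\le4\rho$ that equals $4\rho$ on $(-\infty,0]$ and is integrable on $[0,\infty)$. Choose continuous functions $u_n$ with $|u_n|\le4\rho$ such that

$$u_n=u\ \text{ on }(-\infty,w_n],\qquad u_n=-4\rho\ \text{ on }[w_n+1,\infty).$$

Put $U_n(w)=U_0(w)+\int_0^wu_n$ and $U_*(w)=U_0(w)+\int_0^wu$.

We have $U_n'\ge\rho$ on the negative axis and $U_n'\le-\rho$ beyond $w_n+1$. So a primitive $A_n$ of $e^{U_n}$ is bounded, and $\rho e^{U_n}$ decreases beyond $w_n+1$. As $n\to\infty$,

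$$\epsilon_n:=\sup_{w\ge w_n}4\rho\,e^{U_n}\le\exp\big(U_0(w_n)+O(w_n)\big)\longrightarrow0 .$$

By (3.10),

$$\mathcal LA_n(\xi^-)\ge(ue^{U_*})(\xi^-)\,\mathbf 1_{\{\xi^-\le w_n\}}-\epsilon_n .$$

Suppose that $\pi$ is an invariant probability measure, and start the process from $\pi$. Here $\xi^-$ is a function of $(X,G)$, so it is stationary. Take expectations over $[0,T]$ after localization, divide by $T$, and let $T\to\infty$. Since $A_n$ is bounded,

$$\mathbb E_\pi\big[(ue^{U_*})(\xi^-)\,\mathbf 1_{\{\xi^-\le w_n\}}\big]\le\epsilon_n .$$

Letting $n\to\infty$ contradicts $ue^{U_*}>0$.

**Step 5: proof of (b).** Take $\nu=Jh^2/8$, decreasing $h_0$ so that $\nu\le\nu_0$. Then $m=2\nu^2=c_2h^4$. By (3.11), $U_0(\psi(x))\le h^{-6}-\nu^2x^2$ for large $x$, so $S(w)=\int_w^\infty e^{U_0}$ is finite.

By (3.10) with $A=-S$, the process

$$S(\xi_t^-)+\int_0^te^{U_0(\xi_u^-)}\,du$$

is a nonnegative local supermartingale. Both terms therefore converge to finite limits almost surely. Since $S$ is strictly monotone, $\xi_t^-$ converges in $[-\infty,\infty]$. Its limit is infinite, because the time integral converges. As $f$ is even and $W$ is odd, the same holds for $\xi^+$.

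If $\xi^-\to+\infty$ or $\xi^+\to-\infty$, then $|X|\to\infty$ by (3.6).

In the remaining case, $\Theta-|W|\to\infty$. Since $\Theta\le h\sqrt{8Q}$, it follows that $Q\to\infty$ and eventually $R\le2\Theta\le6h\sqrt Q$. By (3.4), eventually $\mathcal LQ\le0$. But a nonnegative Itô process converges almost surely to a finite limit on the event that the positive part of its drift is integrable in time. This case therefore has probability zero. ∎

For small $h$, Theorem 1(b) applies to the loss in Theorem 2(a). That process returns to every position infinitely often, although it has no stationary distribution.

## 4 Failure of ergodicity with staleness noise

We return to the original units and consider the loss defined by

$$f'(x)=x\big(1+2\cos\log(1+x^2)\big)^3,\qquad f(0)=0 .\tag{4.1}$$

Appendix A checks that it satisfies Assumption 1.

**Theorem 4.** *Let $f$ be given by (4.1), and let $\eta>0$, $\mu\in(0,1)$ and $\sigma>0$ be arbitrary.*

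*(a) For every initial history and every $M>0$, the ASGD iterates (2.1) satisfy*

$$\lim_{n\to\infty}\frac1n\#\{0\le k<n:|x_k|\le M\}=0\qquad\text{almost surely}.$$

*(b) The full SME (2.2) has no invariant probability measure.*

Staleness is essential here. If $\mu=0$ and $\eta L\le1$, the two update maps are nondecreasing and preserve $[-y,y]$ whenever $y>0$ and $f'(y)\ge\sigma$. Every SGD trajectory is then bounded.

The proof uses the local minima $y_j>0$ defined by

$$\log(1+y_j^2)=2\pi j+4\pi/3 .$$

They satisfy $y_j\asymp e^{\pi j}$, and $f'$ has a triple zero at each. Write $y=y_j$ and $\ell=y^{2/3}$. For large $j$ and $|x-y|\le\ell$, the gradient $f'(x)$ is comparable to $(x-y)^3/y^2$. Hence

$$
\begin{aligned}
|f'(x)|&\le C&&\text{if }|x-y|\le\ell,\\
f'(x)\operatorname{sgn}(x-y)&\ge c&&\text{if }\ell/4\le|x-y|\le\ell .
\end{aligned}\tag{4.2}
$$

Stale gradients from the steep parts of $f$ carry the process to $y$ with probability at least $\exp(-C\log^4y)$. Once those gradients are forgotten, leaving takes a time exponential in a power of $y$. The mean return time is therefore infinite. Constants below may depend on $\eta,\mu,\sigma,M$, but not on $j$.

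### 4.1 The algorithm

*Proof of Theorem 4(a).* Suppose that $|x_{k_0}|\le M$ at a stopping time $k_0$. We will prescribe $(\tau_k,\zeta_k)$ for the next $n$ steps, reading only iterates from time $k_0$ onward. Any such prescription has conditional probability at least

$$\Big(\frac{1-\mu}2\Big)^n\mu^{n^2}\ge e^{-Cn^2}.$$

**Reaching a minimum.** Once a point $x$ with $f'(x)\le0$ has been visited, reading it provides a rightward move of length $\eta(|f'(x)|+\sigma)$ at any later step.

We first reach such a point in a bounded number of steps. If $f'(x_{k_0})>0$, read $x_{k_0}$ repeatedly with $\zeta=1$. This moves left by a fixed length in $[\eta\sigma,C]$, and the negative half-line contains arbitrarily long intervals on which $f'\le0$. We thus arrive at a point in a fixed bounded interval, with a rightward move of length $d_*\in[\eta\sigma,C_0]$ available.

Define $a_i>0$ by $\log(1+a_i^2)=(2i+1)\pi$. Then $f'(a_i)=-a_i$, $a_i\asymp e^{\pi i}$ and $a_i<y_i$. Choose $i_0$ so that $a_{i_0}-C_0$ lies to the right of both $M$ and that bounded interval, and so that

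$$-2a_i\le f'\le-a_i/2\quad\text{on }[a_i-C_0,a_i],\qquad i\ge i_0 .$$

Using the move $d_*$, we reach $[a_{i_0}-C_0,a_{i_0}]$ within a fixed number $n_0$ of steps from $k_0$. We then visit $[a_i-C_0,a_i]$ for $i=i_0+1,\dots,j$, and finally $[y_j-C_0,y_j]$.

The visit near $a_i$ supplies a move of length comparable to $e^{\pi i}$. On each leg, use the moves already supplied in decreasing order of index, and then $d_*$. Use each as often as possible without passing the right endpoint of the target. Consecutive lengths have bounded ratios, so each move is used a bounded number of times per leg.

The whole route takes $O(j^2)$ steps and has conditional probability at least $e^{-Cj^4}$. From time $k_0+n_0$ onward, the route stays to the right of $M$.

**Staying there.** Let $k_1$ be the arrival time. Let $\tilde x$ use the same future random variables as $x$, but replace its history up to $k_1$ by the constant $x_{k_1}$. The two runs agree from then on if $\tau_{k_1+i}\le i$ for all $i\ge0$. This event has probability

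$$p_0=\prod_{i\ge1}(1-\mu^i)>0 .$$

Set

$$g_k=\sum_{l\ge0}(1-\mu)\mu^lf'(\tilde x_{k-l}),\qquad z_k=\tilde x_k-y-\mu h\,g_{k-1}.$$

Writing $\mathcal F_k$ for the history before step $k$, we have

$$\mathbb E[z_{k+1}-z_k\mid\mathcal F_k]=-h(g_k-\mu g_{k-1})=-\eta f'(\tilde x_k).$$

Until $\tilde x$ leaves $[y-\ell,y+\ell]$, both the increments of $z$ and the difference $z_k-(\tilde x_k-y)$ are bounded by $C$. For $0<\theta\le1$, Taylor's formula bounds the conditional mean increment of $\cosh\theta z_k$ by

$$-\theta\eta f'(\tilde x_k)\sinh\theta z_k+C\theta^2\cosh\theta z_k .$$

Fix a small $\theta$ and take $j$ large. By (4.2), this expression is nonpositive when $|z_k|\ge\ell/2$, and at most $Ce^{\theta\ell/2}$ otherwise. Optional stopping gives

$$\mathbb P(\tilde x\text{ exits within }n\text{ steps})\le C(n+1)e^{-\theta\ell/2}.$$

For large $j$, the original run therefore stays for $\lfloor e^{\theta\ell/4}\rfloor$ steps with probability at least $p_0/2$.

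**Counting visits.** Let $t_1$ be the first visit to $[-M,M]$, and let $t_{i+1}$ be the first visit at or after time $t_i+n_0$. Each interval $[t_i,t_{i+1})$ contains at most $n_0$ visits. We have shown that, on $\{t_i<\infty\}$ and for each large $j$,

$$\mathbb P\big(t_{i+1}-t_i\ge\exp(cy_j^{2/3})\mid\mathcal F_{t_i}\big)\ge e^{-Cj^4}.$$

If some $t_i$ is infinite, there is nothing to prove. Otherwise, the strong law for bounded martingale differences gives, almost surely,

$$\liminf_{i\to\infty}\frac{t_i}i\ge\exp\big(cy_j^{2/3}-Cj^4\big).$$

Letting $j\to\infty$ shows that $t_i/i\to\infty$, which proves the claim. ∎

### 4.2 The full modified equation

*Proof of Theorem 4(b).* Fix an initial state with $|X_0|\le M$. Constants may now also depend on this state. Let $y=y_j$ be large.

**Reaching a minimum.** We keep $X$ in a tube with center $\gamma$ and radius $r$. First take

$$\gamma(t)=X_0-1+e^t,\qquad r(t)=e^t/100,$$

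until the time $T$ at which $\gamma(T)=y$. Then take

$$\gamma(t)=y,\qquad r(t)=r(T)e^{-(t-T)/(2h)},$$

until the time $T'$ at which $r(T')=1$. We have $T'\le C\log y$.

We claim that, for $t\le T'$ and as long as $X$ has stayed in the tube,

$$|G_t|\le Cr(t),\qquad c\,r(t)^2\le\Sigma_t\le Cr(t)^2\log y .\tag{4.3}$$

In both phases $|f'(X)|\le Cr$. Also $r\ge1/100$, and $r(u)\le r(t)e^{(t-u)/(2h)}$ for $u\le t$. Variation of constants in (2.2) gives first $|G_t|\le Cr(t)$ and then $\Sigma_t\le C(1+t)r(t)^2$. This proves the upper bounds.

For bounded $t$, the lower bound follows from $\Sigma_t\ge\min(\Sigma_0,\sigma^2)$. For large $t\le T$, consider the window $I=[t-\pi,t]$, on which

$$|\log(1+X_u^2)-2u|\le1/10 .$$

By (4.1), $f'(X_u)\ge ce^t$ on a subset of $I$ of measure at least $c$, and $f'(X_u)\le0$ on another such subset. Since $f'(X_u)-G_t=D_u-h^{-1}\int_u^tD_v\,dv$, we get

$$ce^t\le\|f'(X)-G_t\|_{L^2(I)}\le(1+\pi/h)\|D\|_{L^2(I)} .$$

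The equation for $\Sigma$ now gives $\Sigma_t\ge c\|D\|_{L^2(I)}^2\ge ce^{2t}$. For $t>T$, use $\Sigma_t\ge e^{-(t-T)/h}\Sigma_T$. This proves (4.3).

Let $V=(X-\gamma)/r$. By (4.3), inside the tube

$$dV=\beta\,dt+\sqrt v\,dB,\qquad |\beta|\le C,\qquad c\le v\le C\log y .$$

For $\Psi=(1-V^2)^2$, Itô's formula gives

$$
\begin{aligned}
\mathcal L\Psi&=-4\beta V(1-V^2)+v\big(4V^2-2(1-V^2)\big)\\
&\ge-\frac{2\beta^2}v\Psi+2v(2V^2-1)\\
&\ge-2\Big(\frac{\beta^2}v+v\Big)\Psi\ \ge\ -C(\log y)\Psi .
\end{aligned}
$$

Thus $e^{Ct\log y}\Psi_t$, stopped on leaving the tube, is a submartingale on $[0,T']$. It starts at $1$ and vanishes on exit. As $\Psi\le1$, the process stays in the tube until $T'$ with probability at least $\exp(-C\log^2y)$.

**Staying there.** On this event, at time $T'$ we have

$$|X-y|\le1,\qquad |G|\le C,\qquad \Sigma\le C\log y .$$

By (4.2), bounds of the same form on $G$ and $\Sigma$ persist while $|X-y|\le\ell$. The process $Z=X-y-hG$ satisfies

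$$dZ=-f'(X)\,dt+\sqrt{\eta\Sigma}\,dB .$$

Take $\theta=c/\log y$ with $c$ small. Before exit, the drift of $\cosh\theta Z$ is nonpositive for $|Z|\ge\ell/2$, and at most $Ce^{\theta\ell/2}$ otherwise. As in Section 4.1, $X$ stays in $[y-\ell,y+\ell]$ for a time $e^{\theta\ell/4}$ with probability at least $1/2$.

**Return times.** Choose $t_*$, depending only on $M$, such that for large $y$ the tube lies to the right of $M$ from time $t_*$ onward. Observe the process at multiples of $t_*$. From any state with $|X_0|\le M$, its expected return time to $\{|X|\le M\}$ is at least

$$c\exp\Big(\frac{c\,y_j^{2/3}}{\log y_j}-C\log^2y_j\Big)$$

for every large $j$. It is therefore infinite.

By Kac's lemma, the integral of the expected return time over a set, against an invariant probability measure, is at most one. Such a measure would give zero mass to $\{|X|\le M\}$ for every $M$, which is impossible. ∎

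## 5 Conclusion

On one-dimensional losses with Lipschitz gradient, quadratic growth and additive noise, the momentum SME always has a stationary distribution. The frozen SME of ASGD is guaranteed one when $hL\lesssim(m/L)^{1/2}$, and is guaranteed recurrent when $hL\lesssim(m/L)^{1/4}$. Neither exponent can be improved. For the full SME and for the algorithm, no restriction on the step size guarantees a stationary distribution on this class.

The counterexamples have infinitely many local minima, so they do not rule out ergodicity for convex or dissipative losses. They concern long times and are compatible with approximation results on finite time intervals. Theorem 4(a) uses repeated reads of one iterate, which the independent staleness model of [1] allows, and we do not claim it for models in which each iterate is read only once. Whether the thresholds of Theorem 1 persist in higher dimensions remains open.

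## Appendix A: supporting computations

### A.1 The form of the modified equation

Let $a=\sqrt{(1-\mu)/\eta}=h^{-1/2}$. Under Assumption 1, the mean of $(f_i')^2$ is $(f')^2+\sigma^2$, and the system in [1, Section 2.2] is

$$
\begin{aligned}
dY&=-(f'+aY)\,dt,\\
dX&=Y\,dt+\sqrt{\eta\Sigma/a}\,dB,\\
d\Sigma&=a\Big(\sigma^2-\Sigma+\frac{(f')^2+2af'Y+a^2Y^2}\mu\Big)dt .
\end{aligned}
$$

Set $G=-aY$ and use $t/a$ as the new time. The numerator in the last line becomes $(f'-G)^2$, and we obtain (2.2).

### A.2 The loss (4.1)

Put $s=\log(1+x^2)$ and

$$q(s)=(1+2\cos s)^3=7+12\cos s+6\cos2s+2\cos3s .$$

Then $f''=q(s)+2x^2q'(s)/(1+x^2)$ is bounded. Integration gives $2f(x)=e^sP(s)-P(0)$, where

$$P(s)=7+6(\cos s+\sin s)+\tfrac65(\cos2s+2\sin2s)+\tfrac15(\cos3s+3\sin3s).$$

Since $(e^sP)'=e^sq$, the local minima of $e^sP$ lie at $s\equiv4\pi/3\pmod{2\pi}$. At these points $P=\frac95(2-\sqrt3)>0$. Hence the periodic function $P$ is positive everywhere, and the growth constant of $f$ is $m=\min P>0$.
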